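# Tightness of Bounds on Variable-Basis Approximation with Unrestricted Coefficients: Holonomic Bases of Bounded Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit 1/2 + 1/d on the exponent of approximation by convex combinations is extended to linear combinations with unrestricted coefficients. The basis functions are assumed to solve, piecewise, linear differential systems with polynomial coefficients of bounded order and slope. The functions to be approximated form a uniformly bounded variation ball with a slowly decaying orthogonal subset, and errors are measured in $L_2$ with a bounded density. The same limit holds, in terms of network size, when a fixed number of piecewise linear layers is added. Without the differential condition the extension fails, even for analytic units.

## 1 Introduction

Maurey (see [18]), Jones [10] and Barron [3] showed that elements of the convex hull of a bounded set $G$ in a Hilbert space can be approximated within $O(n^{-1/2})$ using $n$ elements of $G$. For sigmoidal perceptrons with $d$ inputs, Barron [2] and Makovoz [17] proved that the exponent cannot exceed $\frac12+\frac1d$.

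Kůrková and Sanguineti [12, Theorem 5.1] obtained this limit for all bases with polynomial covering numbers and sufficiently many orthogonal elements. Their theorem concerns convex combinations. They asked whether it holds for linear ones, and suggested that further hidden layers might give better rates. For sigmoidals of bounded variation, Siegel and Xu [20] later found the exact exponent $\frac12+\frac1{2d}$, again with bounded coefficients.

Large coefficients magnify small changes in the basis functions, so covering numbers of $G$ no longer suffice. The usual remedy is to count sign patterns of polynomials [21, 4, 14, 15, 1]. This works when the outputs on a sample are piecewise algebraic in the parameters, as they are for spline and rational units, or for logistic units on a grid [5]. For general Pfaffian units, the bound of Karpinski and Macintyre [11] is of order $n^4$, which loses a factor of four in the exponent.

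Here we prove the lower bound $c(n\ln n)^{-1/2-1/d}$, for every $n\ge2$ and arbitrary coefficients, for *holonomic bases of bounded slope*. Examples are arctangents, logarithms, real powers and hypergeometric functions, composed with arbitrary rational functions of bounded degree. No ridge or radial structure is needed. The variation ball must be uniformly bounded and satisfy the orthogonality condition of [12], but it need have no smoothness. The norm is that of $L_2(\mu)$, for any $\mu$ with bounded density.

The proof bounds covering numbers of the networks themselves. It therefore allows $L$ further layers of linear, ReLU or Heaviside units, also with unrestricted weights. For networks of size $W$ the bound becomes $c(WL\ln W)^{-1/2-1/d}$. We also show that under the hypotheses of [12] alone, the answer to their question is negative.

## 2 Approximation by linear combinations and by multilayer networks

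Let $\Omega=(0,1)^d$. For a subset $G$ of a Hilbert space, $\operatorname{span}_nG$ and $\operatorname{conv}_nG$ consist of the linear and convex combinations of at most $n$ elements of $G$. The *unit ball in $G$-variation*, $B_1(\|\cdot\|_G)$, is the closed convex hull of $G\cup-G$. We write
$$\delta(Y,M)=\sup_{f\in Y}\inf_{g\in M}\|f-g\|,$$
and $\operatorname{cov}_\varepsilon Y$ for the least number of balls of radius $\varepsilon$ covering $Y$.

A *sigmoidal* is a measurable $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The Heaviside function $\vartheta$ is the indicator of $[0,\infty)$. The set of all functions $\sigma(v\cdot x+b)$ on $\Omega$ is $P_d(\sigma)$.

For fixed $d$, the conditions of [12] are:

**(i)** $\operatorname{cov}_\varepsilon G\le b\varepsilon^{-q}$ for some $b,q$ and all $\varepsilon\in(0,1]$.

**(ii)** For some $R$ and every positive integer $k$, the set $R\,B_1(\|\cdot\|_G)$ contains $k^d$ pairwise orthogonal elements of norm at least $1/k$.

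**Theorem 2.1** ([12]). *If a bounded set $G$ satisfies (i) and (ii), then $\delta(B_1(\|\cdot\|_G),\operatorname{conv}_n(G\cup-G))=O(n^{-\alpha})$ is possible only for $\alpha\le\frac12+\frac1d$.*

The *height* of a polynomial is the largest modulus of its coefficients. Let $r$ be a positive integer and $K\ge1$. We call $g$ *holonomic of order $r$ and slope $K$*, and write $g\in\mathcal H(r,K)$, if it is almost everywhere the first component of a $C^1$ map $y:\{x\in\Omega:p(x)\ne0\}\to\mathbb R^r$ satisfying
$$p\,\partial_\nu y=A_\nu y,\qquad \nu=1,\dots,d. \tag{1}$$
Here $p$ is a real polynomial of height $1$, the entries of the matrices $A_\nu$ are real polynomials of height at most $K$, and all degrees are at most $r$. The word "slope" is borrowed from [7].

The solutions on different components of $\{p\neq0\}$ need not be related, and their size is not restricted. Direct sums and tensor products of systems show that sums and products of two elements of $\mathcal H(r,K)$ have order and slope bounded in terms of $d,r,K$.

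Call $\psi:\mathbb R\to\mathbb R$ *Fuchsian* if, outside a finite set, it is the first component of a real solution of
$$z'(s)=\sum_j\frac{F_j}{s-\alpha_j}\,z(s).$$
The sum is finite, the $F_j$ are constant matrices, and the nonreal terms occur in conjugate pairs. Examples are $\vartheta$, $\frac12+\frac1\pi\arctan s$, $\max(s,0)^\lambda$ for $\lambda>0$, $(1+s^2)^\lambda$, $s\ln|s|$, Student's distribution functions, and real solutions of the hypergeometric equation.

**Lemma 2.2.** *Let $\psi$ be Fuchsian and $k$ a positive integer. There are $r,K$ such that $\psi(P/Q)\in\mathcal H(r,K)$ for all real polynomials $P$ and $Q\ne0$ on $\mathbb R^d$ of degree at most $k$.*

**Proof.** Constants are holonomic, so let $P/Q$ be nonconstant. Include the exceptional points among the $\alpha_j$, with $F_j=0$ where necessary. Put $P_j=P-\alpha_jQ$ and $p=Q\prod_jP_j$. Where $p\neq0$, the map $y=z(P/Q)$ satisfies
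$$\partial_\nu y=\sum_jF_j\Big(\frac{\partial_\nu P_j}{P_j}-\frac{\partial_\nu Q}{Q}\Big)y .$$
For bounded degrees, the height of a product is comparable to the product of the heights, by compactness. Multiplying by $p$ and dividing by its height gives (1). □

Thus arctangent perceptrons, multiquadrics and thin-plate splines have bounded slope for all weights, centers and shape matrices. Units such as $\exp$, $\sin$ or $\operatorname{erf}$, applied to a polynomial of bounded degree and height at most $T\ge2$, have slope at most a fixed power of $T$.

From now on $d$ and $r$ are fixed. For $W\ge2$ and $1\le L\le W$, let $\mathcal N(W,L,K)$ be the set of functions computed by the following networks.

- The units of the first hidden layer compute arbitrary elements of $\mathcal H(r,K)$.
- At most $L$ layers follow, the last being a single linear unit. Each of their units applies $t$, $\max(t,0)$ or $\vartheta(t)$ to an arbitrary affine combination of outputs from earlier layers.
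- The number of units plus the number of connections between units is at most $W$.

In particular, $\operatorname{span}_n\mathcal H(r,K)\subset\mathcal N(2n+1,1,K)$.

## 3 Linear differential systems

A linear combination of holonomic functions may be far smaller than its terms. We show that it is nevertheless controlled by its own derivatives, on discs of only polynomially small radius. Estimates for scalar equations derived from systems go back to Grigoriev (see [22, 7]). To obtain polynomial dependence on the size of the system, we use a holomorphic version of the Hessenberg form known from Arnoldi's method.

Let $N\ge2$. Let $A$ be an $N\times N$ matrix such that $p\neq0$ and the entries of $pA$ are polynomials in $t$ of degree at most $N$. Let $\ell\ne0$ be a constant row, and put
$$\nabla w=w'+wA,\qquad w_j=\nabla^j\ell.$$
If $Y'=AY$ and $u=\ell Y$, then $u^{(j)}=w_jY$.

Let $m$ be the dimension of the span of all the $w_j$ over $\mathbb C(t)$. Once some $w_j$ depends on its predecessors, so do all later ones. Hence $w_0,\dots,w_{m-1}$ is a basis. We write
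$$[u]_t=(u(t),\dots,u^{(m-1)}(t)).$$
These vectors carry the maximum norm, while rows and their exterior products carry the Euclidean norm.

**Lemma 3.1.** *There is a set $Z\subset\mathbb C$ of at most $N^8$ points, containing the zeros of $p$, with the following property. Suppose that $0<\rho\le1$, that the disc $|t-t_0|\le\rho$ misses $Z$, and that $\|A\|\le1/\rho$ on it. Then $w_0(t_0),\dots,w_{m-1}(t_0)$ are independent, and for every solution $Y$ on the disc, $u=\ell Y$ satisfies*
$$|u(t)|\le8N^{3N}\,|[u]_{t_0}|\qquad\text{for }|t-t_0|\le\rho/(64N^5).$$

**Proof.** By induction, $p^jw_j$ is a polynomial row of degree at most $jN$. For $j<m$ put $\omega_j=w_0\wedge\dots\wedge w_j$. Then $p^{j(j+1)/2}\omega_j$ is a polynomial of degree less than $N^3/2$, so its coefficients span a space of dimension at most $N^3$. Expand it in an orthonormal basis of this space. Let $Z$ consist of the zeros of $p$ and of all the resulting coordinates, for all $j<m$. Then $|Z|\le N^8$.

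Each coordinate of $\omega_j$ in this basis has at most $N^3$ zeros and poles, all in $Z$. Its logarithmic derivative is therefore at most $2N^3/\rho$ in modulus for $|t-t_0|\le\rho/2$. With $\rho_1=\rho/(32N^4)$, we get $\omega_j(t_0)\ne0$ and
$$|\omega_j(t)-\omega_j(t_0)|\le\frac{|\omega_j(t_0)|}{4N}\qquad\text{for }|t-t_0|\le2\rho_1. \tag{2}$$

After a constant unitary change of coordinates, we may assume that $w_j(t_0)$ lies in the span of the unit rows $\mathbf e_0,\dots,\mathbf e_j$. Let $\Delta_j$ be the minor of $w_0,\dots,w_j$ in the columns $0,\dots,j$, and let $\Delta_{-1}=1$. Let $\eta_j$ be the row whose $k$-th entry is the minor in the columns $0,\dots,j-1,k$, divided by $\Delta_j$. By (2),
$$\Big|\frac{\Delta_j(t)}{\Delta_j(t_0)}-1\Big|\le\frac1{4N},\qquad|\eta_j(t)-\mathbf e_j|\le\frac1{2N}. \tag{3}$$
Consequently $|\sum_kc_k\eta_k|\ge\frac12\max_k|c_k|$ for all scalars $c_k$.

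Put $\pi_j=\Delta_j/\Delta_{j-1}$ and $\ell_j=\pi_j\eta_j$ for $j<m$, and put $\ell_m=0$. Expansion of the minors along their last column shows that $\ell_j-w_j$ is a combination of $w_0,\dots,w_{j-1}$. Hence $\ell_0=\ell$ and
$$\nabla\ell_j=\ell_{j+1}+\sum_{k\le j}b_{jk}\ell_k$$
with holomorphic $b_{jk}$. Division by $\pi_j$ gives
$$\frac{\pi_j'}{\pi_j}\eta_j+\eta_j'+\eta_jA=\frac{\pi_{j+1}}{\pi_j}\eta_{j+1}+\sum_{k\le j}b_{jk}\frac{\pi_k}{\pi_j}\eta_k,$$
where the first term on the right is absent for $j=m-1$.

By (3) and Cauchy's estimate, the left side has norm at most $1/\rho_1$ for $|t-t_0|\le\rho_1$. So every coefficient on the right has modulus at most $B=2/\rho_1$. This gives first $|\pi_j/\pi_k|\le B^{j-k}$ for $k\le j$, and then $|b_{jk}|\le B^{j-k+1}$. No lower bound on the $\pi_j$ is needed.

The functions $u_j=B^{-j}\ell_jY$ satisfy $u_0=u$, $u_m=0$ and
$$u_j'=Bu_{j+1}+\sum_{k\le j}b_{jk}B^{k-j}u_k. \tag{4}$$
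All coefficients in (4) are bounded by $B$. Put $\rho_2=1/(NB)=\rho/(64N^5)$. Gronwall's inequality gives $|u(t)|\le e\max_j|u_j(t_0)|$ for $|t-t_0|\le\rho_2$.

Solving (4) for $u_{j+1}$ expresses $u_j$, for $j<m$, as $D_ju$, where $D_j$ is a differential operator of order $j$. Thus $u_j(t_0)=(D_jT)(t_0)$, where $T$ is the Taylor polynomial of $u$ at $t_0$ of degree $m-1$. On the disc of radius $\rho_2$ we have $|T|\le e|[u]_{t_0}|$. Apply the recursion to $T$, shrinking the radius by $\rho_2/N$ at each step. By Cauchy's estimate, each step multiplies the bound by at most $N/(B\rho_2)+N\le N^3$. Since $e^2<8$, the lemma follows. □

The next lemma is an inequality of Remez type. It bounds derivatives by values.

**Lemma 3.2.** *Let $\kappa,\beta\in(0,1]$, $Q\ge1$ and $0<h\le(\kappa\beta/(4m))^m/(4Q\,m!)$. Let $u$ be holomorphic with $|u|\le Q|[u]_0|$ on $|t|\le\kappa$. If $|u|\le a$ on a subset of $[-h,h]$ of measure at least $\beta h$, then*
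$$|[u]_0|\le2\,m!\,\big(4m/(\beta h)\big)^{m-1}a.$$

**Proof.** Choose $m$ points of the subset at mutual distances at least $\beta h/(2m)$. At these points the Taylor polynomial of $u$ of degree $m-1$ is bounded by $a+2Q(h/\kappa)^m|[u]_0|$. Lagrange's formula and Cauchy's estimate on the unit disc give
$$|[u]_0|\le m!\Big(\frac{4m}{\beta h}\Big)^{m-1}\big(a+2Q(h/\kappa)^m|[u]_0|\big).$$
By the choice of $h$, the coefficient of $|[u]_0|$ on the right is at most $\frac12$. □

## 4 Covering numbers

In this section $C$ and $S_0$ denote constants depending only on $d$ and $r$, and $C$ may change from line to line. We use three known facts.

**(A)** Any $a$ real polynomials of degree at most $b$ in $k$ variables take at most $(Cab)^k$ sign vectors in $\{-1,0,1\}^a$ [21, 19].

**(B)** Let a subset of $\mathbb R^d$ be defined by a fixed first-order formula over the reals, with arbitrary parameters. Then the number of its connected components is bounded independently of the parameters. Each component is described by the signs of boundedly many polynomials of bounded degree [6].

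**(C)** If $p$ has height $1$ and degree at most $r$, then $\{x\in\Omega:|p(x)|\le\eta\}$ has measure at most $C\eta^{1/r}$ [8].

We first replace the values of $n$ holonomic functions on a random sample by rational functions of $O(n)$ parameters. The error is relative to each linear combination, so cancellation does no harm. The construction uses analytic continuation by Taylor steps, a standard way of evaluating holonomic functions [9].

**Lemma 4.1.** *Let $n\ge2$, $M\ge1$ and $S\ge\max(S_0,rn,K)$ be integers. Let $x_0,\dots,x_M\in\Omega$ and $\theta\in[0,1]$ be independent and uniformly distributed. To almost every outcome one can assign a list of at most $(2M)^{Cn}$ tuples $(\Psi_1,\dots,\Psi_M)$ such that:*

*(a) Each $\Psi_s$ is an $\mathbb R^n$-valued polynomial in $\xi\in\mathbb R^k$ divided by a scalar polynomial. Here $k\le Cn$, and the degrees are at most $S^C$.*

*(b) Fix $g=(g_1,\dots,g_n)\in\mathcal H(r,K)^n$ and a set $\mathcal C\subset\mathbb R^n$ of at most $4^S$ vectors. With probability at least $1-CM/S$, there are a tuple in the list and a point $\xi$, at which its denominators are positive, such that*
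$$|c\cdot\Psi_s(\xi)-c\cdot g(x_s)|\le\frac{|c\cdot g(x_s)|}{S}\qquad(c\in\mathcal C,\ 1\le s\le M). \tag{5}$$

**Proof.** Let $p_i$, $A_{i\nu}$ and $y_i$ be the data in (1) for $g_i$.

*Step 1: continuation to $x_0$.* A local solution of (1) at a real or complex point extends holomorphically to every complex ball about that point on which $p_i\ne0$. Indeed, solving the system along radii gives a holomorphic map that agrees with the local solution. By the identity theorem it satisfies (1) throughout the ball. Hence $y_i$ can be continued along every path in $\mathbb C^d$ that starts in $\Omega$ and avoids $\{p_i=0\}$.

Let $\Gamma_x$ be the polygonal path with vertices
$$x,\qquad x+\tfrac12(1+\theta\sqrt{-1})(x_0-x),\qquad x_0.$$
Let $U_i$ be the open set of $x\in\Omega$ for which $p_i\ne0$ on $\Gamma_x$. For $x\in U_i$, let $y_i^*(x)\in\mathbb C^r$ be the value at $x_0$ of the continuation of $y_i$ along $\Gamma_x$. By the monodromy theorem, $y_i^*$ is constant on each component of $U_i$.

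By (B), there are at most $C$ components. Apply (A) with the coefficients of their defining polynomials as variables. It shows that, as $p_i$ varies, the points $x_1,\dots,x_M$ are distributed among the numbered components and the complement of $U_i$ in at most $(2M)^C$ ways.

Let $\xi$ consist of the coefficients of all $p_i$ and $A_{i\nu}$, and of the real and imaginary parts of the values of all $y_i^*$. It has at most $Cn$ entries.

*Step 2: a good event.* Put $N=rn$ and $p=\prod_ip_i$. Let $A(z,v)$ be the block diagonal matrix with blocks $\sum_\nu v_\nu A_{i\nu}(z)/p_i(z)$. Let $\ell$ be the row that adds the first components of the blocks.

Define $w_j(z,v)$ as in Section 3, using the derivation $\sum_\nu v_\nu\partial/\partial z_\nu$. Let $m$ be their rank over $\mathbb R(z,v)$. Choose a set $J$ of $m$ columns in which the minor $\Delta$ of $w_0,\dots,w_{m-1}$ is not identically zero.

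Fix $s$, and put $x=x_s$, $\lambda=|x_0-x|$ and $v=(x_0-x)/\lambda$. Restrict everything to the line $z=x+tv$. Since $\Delta$ is homogeneous in $v$, almost surely neither $p$ nor $\Delta$ vanishes identically on this line. The rank on the line is then also $m$.

Take the set $Z$ of Lemma 3.1, chosen measurably once for each oriented line, and add the zeros of $\Delta$. Then $|Z|\le2S^8$. In the $t$-plane, $\Gamma_x$ runs from $0$ to $\lambda$. Put $\beta=8^{-S}$ and $h=e^{-S^3}$. We claim that, with probability at least $1-C/S$:

1. The points $0$ and $\lambda$ are at distance at least $S^{-9}$ from $Z$.
2. The path $\Gamma_x$ is at distance at least $S^{-18}$ from $Z$.
3. $|p_i(x)|\ge S^{-2r}$ for all $i$.
4. For each $c\in\mathcal C$, the set of $t\in[-h,h]$ with $x+tv\in\Omega$ and $|c\cdot g(x+tv)|\le|c\cdot g(x)|$ has measure at least $\beta h$.

Polar coordinates about $x_0$ show that an event has probability at most $Cb$ if, on each oriented line, it confines $x$ to a set of length at most $b$. The same holds with $x$ and $x_0$ interchanged. This gives property 1.

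Given property 1, each point of $Z$ excludes a set of $\theta$ of measure at most $CS^{-18}/S^{-9}$. This gives property 2. Property 3 follows from (C).

For property 4, cut the chord of $\Omega$ into at most $C/h$ intervals of length at most $h$. For a measurable function $f$ on such an interval $I$, consider the points $t$ for which $\{t'\in I:|f(t')|\le|f(t)|\}$ has measure less than $\beta h$. They form an increasing union of sublevel sets of measure less than $\beta h$, so they have measure at most $\beta h$. Thus property 4 fails with probability at most $C\beta4^S\le C/S$. The claim is proved.

*Step 3: Taylor steps.* Assume properties 1–4. On the line,
$$p_i(t)=p_i(0)\prod_\zeta(1-t/\zeta),$$
with at most $r$ factors and all $\zeta\in Z$. Within distance $S^{-18}/2$ of $\Gamma_x$, each factor has modulus at least $S^{-18}/C$. Hence $\|A\|\le S^C$ there.

Lemma 3.1 therefore applies at every point $t_0\in\Gamma_x$. For some $\kappa=S^{-C}$, every $u=\ell Y$ satisfies
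$$|u(t)|\le8N^{3N}|[u]_{t_0}|\qquad\text{for }|t-t_0|\le\kappa. \tag{6}$$

Divide each side of $\Gamma_x$ into $\lceil4\sqrt d/\kappa\rceil$ equal parts. This gives $q\le S^C$ steps, each of length at most $\kappa/4$. Let $t,t'$ be adjacent nodes. By Lemma 3.1, every vector in $\mathbb C^m$ equals $[u]_t$ for exactly one function $u=\ell Y$. So the linear map $\Phi:[u]_t\mapsto[u]_{t'}$ is well defined.

Define $\widehat\Phi:[u]_t\mapsto[T]_{t'}$, where $T$ is the Taylor polynomial of $u$ at $t$ of degree $P$. For $S\ge S_0$, we have $8N^{3N}N!(4/\kappa)^N\le e^{S^2}$. Thus (6) and Cauchy's estimates give, in either direction along the path,
$$\|\Phi\|\le e^{S^2},\qquad\|\Phi-\widehat\Phi\|\le2^{-P}e^{S^2}. \tag{7}$$

For $c\in\mathbb R^n$, continue the solution $Y_c=(c_1y_1,\dots,c_ny_n)$ along $\Gamma_x$, and put $u_c=\ell Y_c$. Then $u_c(t)=c\cdot g(x+tv)$ for real $|t|\le h$ with $x+tv\in\Omega$. For $c\in\mathcal C$, property 4, (6) and Lemma 3.2 give
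$$|[u_c]_0|\le e^{S^5}|c\cdot g(x)|.$$
The lemma applies because its threshold for $h$ is at least $e^{-CS^2}$.

Start from $[u_c]_\lambda$ and apply the maps $\widehat\Phi$ along the path back to $0$. The real part of the first coordinate of the result is linear in $c$. Write it as $c\cdot\Psi_s$.

By (7), $|[u_c]_\lambda|\le e^{qS^2}|[u_c]_0|$. The products of the exact and of the approximate maps differ in norm by at most $q2^{-P}(2e^{S^2})^q$. Hence
$$|c\cdot\Psi_s-c\cdot g(x)|\le q\,2^{q-P}e^{2qS^2+S^5}|c\cdot g(x)|\qquad(c\in\mathcal C).$$
Taking $P$ to be a sufficiently large fixed power of $S$ gives (5) for this $s$. A union bound over $s$ gives the probability in (b).

*Step 4: dependence on $\xi$.* The nodes depend only on $S$ and the random outcome. At a node, $p^jw_j$ is a polynomial in $\xi$ of degree at most $jn$. Cramer's rule in the columns $J$ gives $w_j=\sum_{l<m}a_{jl}w_l$, and so $u^{(j)}=\sum_{l<m}a_{jl}u^{(l)}$.

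Thus each $\widehat\Phi$ is a polynomial matrix in $\xi$ divided by a scalar polynomial, with degrees at most $S^C$. The denominator is nonzero at the actual $\xi$, because the nodes avoid $Z$. Moreover,
$$u_c^{(j)}(\lambda)=w_j(\lambda)\,\big(c_1y_1^*(x),\dots,c_ny_n^*(x)\big).$$
Multiply the $q$ matrices, and multiply numerator and denominator by the conjugate of the denominator. This puts $\Psi_s$ in the form required in (a), with a positive denominator.

The resulting formulas depend only on $J$ and on the distributions of the sample points among the components. For a sample point outside some $U_i$, set $\Psi_s=0$. There are at most $2^N(2M)^{Cn}$ choices, and they form the list. □

Let $\tau(t)=\max(-1,\min(t,1))$. We now combine Lemma 4.1 with the layer-by-layer counting of Bartlett, Maiorov and Meir [4].

**Lemma 4.2.** *For $0<\varepsilon\le\frac12$, in $L_2(\Omega)$,*
$$\ln\operatorname{cov}_\varepsilon\{\tau\circ F:F\in\mathcal N(W,L,K)\}\le CWL\ln(WK/\varepsilon).$$

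**Proof.** Given a network, let $g\in\mathcal H(r,K)^W$ list the constant $g_1=1$, then the first-layer units, then zeros. Regard biases as multiples of $g_1$, and the output of an active Heaviside unit as $g_1$. The later layers can then be evaluated on any vector of $\mathbb R^W$ in place of $g(x)$.

The *state* of a later unit records whether its input is nonnegative. Once all states are prescribed, the input of each unit is a linear form in $g$, whose coefficients are polynomials of degree at most $L$ in the weights. For the given weights, let $\mathcal C$ be the set of all these forms. Then $|\mathcal C|\le W2^W$.

Apply Lemma 4.1 with $n=W$. Inequality (5) preserves the sign of every form in $\mathcal C$. By induction over the layers, $\Psi_s(\xi)$ and $g(x_s)$ produce the same states. The two outputs therefore differ by at most $|F(x_s)|/S$, and their truncations differ by at most $1/S$.

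Round the truncated outputs on $\Psi_1(\xi),\dots,\Psi_M(\xi)$ down to multiples of $1/S$, and call the resulting vector a *code*. When (5) holds, the code is within $2/S$ of $(\tau F(x_s))_{s\le M}$ in every coordinate.

We count the codes for a fixed outcome. There are at most $W^{CW}$ architectures and $(2M)^{CW}$ tuples. Fix one of each, and treat $\xi$ and the weights as at most $CW$ variables. Given the states of the earlier layers at all sample points, those of the next layer are determined by the signs of at most $MW$ polynomials of degree at most $S^C$. Given all states, the code is determined by the signs of $M(2S+1)$ such polynomials. By (A), there are at most $(MS)^{CWL}$ codes in all.

Now let $\tau F_1,\dots,\tau F_T$, with $T\ge2$, have mutual distances greater than $\varepsilon$. Any two of them differ by more than $\varepsilon/2$ on a set of measure at least $\varepsilon^2/8$. Take $M=\lceil32\varepsilon^{-2}\ln T\rceil$. With probability at least $1-T^2e^{-M\varepsilon^2/8}\ge\frac34$, every pair differs by more than $\varepsilon/2$ at some sample point.

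Take $S=\lceil C_0WKM\rceil$, with $C_0$ so large that $4/S\le\varepsilon/2$ and that (5) fails for each $F_i$ with probability at most $\frac18$. By Markov's inequality, with probability at least $\frac34$ it holds for at least half of the $F_i$. For an outcome with both properties, these functions have distinct codes. So $T/2\le(MS)^{CWL}$, which gives
$$\ln T\le CWL\ln(WK\varepsilon^{-1}\ln T).$$
As $L\le W$, this implies $\ln T\le CWL\ln(WK/\varepsilon)$. A maximal $\varepsilon$-separated set is an $\varepsilon$-net, and the lemma follows. □

## 5 Tightness for unrestricted coefficients

As in [17, 12, 13], we compare an upper bound on covering numbers with a lower bound obtained from orthogonal elements.

**Theorem 5.1.** *Let $\mu$ be a measure on $\Omega$ with bounded density, and let $G\subset L_2(\mu)$ be a uniformly bounded set of functions satisfying (ii). There is $c>0$, depending only on $d,r,\mu,G$, such that for all $W\ge2$, $1\le L\le W$ and $K\ge1$,*
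$$\delta\big(B_1(\|\cdot\|_G),\,\mathcal N(W,L,K)\big)\ge c\,\big(WL\ln(WK)\big)^{-\frac12-\frac1d}. \tag{8}$$
*In particular, if $G\subset\mathcal H(r,K)$, then for all $n\ge2$,*
$$\delta\big(B_1(\|\cdot\|_G),\,\operatorname{span}_nG\big)\ge c\,\big(n\ln(nK)\big)^{-\frac12-\frac1d}. \tag{9}$$
*If $G$ satisfies (i), whether or not it is holonomic, then (8) also holds for the larger approximating set $\operatorname{conv}_W(G\cup-G)+\mathcal N(W,L,K)$.*

**Proof.** Constants may now depend on $\mu$ and $G$ as well. Put $Y=B_1(\|\cdot\|_G)$ and $\alpha=\frac12+\frac1d$. After scaling, all elements of $Y$ are bounded by $\frac12$ almost everywhere with respect to $\mu$.

Let $f_1,\dots,f_m$, with $m=k^d$, be the orthogonal elements given by (ii). By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ sign vectors. So there are at least $e^{m/8}$ sign vectors differing pairwise in more than $m/4$ places. The corresponding functions $(Rm)^{-1}\sum_i\pm f_i$ lie in $Y$, at mutual distances greater than $R^{-1}m^{-\alpha}$. Hence, for all small $\varepsilon$,
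$$\ln\operatorname{cov}_\varepsilon Y\ge c_1\varepsilon^{-1/\alpha}. \tag{10}$$

Put $V=WL\ln(WK)$ and $\varepsilon=aV^{-\alpha}$, with $a>0$ small. Suppose that the left side of (8) is less than $\varepsilon$. For $f\in Y$ we have $|f-\tau F|\le|f-F|$. Since the density is bounded, Lemma 4.2 gives
$$\ln\operatorname{cov}_{2\varepsilon}Y\le CWL\ln(WK/\varepsilon)\le CV\ln(1/a). \tag{11}$$
Together with (10), this yields $c_1(2a)^{-1/\alpha}\le C\ln(1/a)$. That is false for a sufficiently small $a$, independent of $W,L,K$. This proves (8), and (9) is the case $W=2n+1$, $L=1$.

For the last assertion, let $u\in\operatorname{conv}_W(G\cup-G)$. Then $|f-u|\le1$, so $|f-u-\tau F|\le|f-u-F|$. Covering the basis functions by (i) and rounding the coefficients shows that
$$\ln\operatorname{cov}_\varepsilon\operatorname{conv}_W(G\cup-G)\le CW\ln(W/\varepsilon).$$
Adding the two nets gives (11) again. □

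The last assertion contains Theorem 2.1 for uniformly bounded bases in these spaces.

The exponent in (8) cannot be decreased. Take Lebesgue measure and
$$G=\{|v|_\infty^{-1}\cos(2\pi v\cdot x):v\in\{1,2,\dots\}^d\},$$
which satisfies (ii). Given $f\in B_1(\|\cdot\|_G)$, keep its $k^d$ terms with $|v|_\infty\le k$ and discard those with $|v|_\infty>k^{d+1}$. Approximate the rest with $k^d$ terms by the Maurey–Jones–Barron theorem. The error is at most $2k^{-1-d/2}$, with $r=2$, $W=4k^d+1$, $L=1$ and $K=2\pi k^{d+1}$.

For perceptrons, a stronger estimate than (10) is available.

**Corollary 5.2.** *Let $d\ge2$ and let $\sigma$ be any sigmoidal. Then, in $L_2(\Omega)$,*
$$\delta\big(B_1(\|\cdot\|_{P_d(\sigma)}),\,\mathcal N(W,L,K)\big)\ge c\,\big(WL\ln(WK)\big)^{-\frac12-\frac1{2d}},$$
*with $c=c(d,r)>0$. If $\sigma$ is also nondecreasing and Fuchsian, then for $n\ge2$, with constants depending on $d$ and $\sigma$,*
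$$c\,(n\ln n)^{-\frac12-\frac1{2d}}\le\delta\big(B_1(\|\cdot\|_{P_d(\sigma)}),\,\operatorname{span}_nP_d(\sigma)\big)\le C\,n^{-\frac12-\frac1{2d}}.$$

**Proof.** Siegel and Xu [20] proved (10), with $\alpha=\frac12+\frac1{2d}$, for the closed symmetric convex hull of the indicators of half-spaces in $L_2$ of a Euclidean ball. Restriction to a ball inside $\Omega$ does not increase distances, and $P_d(\vartheta)$ lies in the closure of $P_d(\sigma)$. So the same estimate holds for $B_1(\|\cdot\|_{P_d(\sigma)})$. The proof of Theorem 5.1 and Lemma 2.2 give both lower bounds.

A nondecreasing sigmoidal is almost everywhere an average of translates of $\vartheta$, so the variation balls of $P_d(\sigma)$ and $P_d(\vartheta)$ coincide. The upper bound then follows from Makovoz's estimate [17]
$$\delta\big(B_1(\|\cdot\|_{P_d(\vartheta)}),\,\operatorname{span}_nP_d(\vartheta)\big)\le Cn^{-\frac12-\frac1{2d}}.\qquad\square$$

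Finally, conditions (i) and (ii) alone give no lower bound for linear combinations. Adding two analytic curves to a basis is enough to destroy any such bound. The idea of hiding dense families inside an analytic unit is due to Maiorov and Pinkus [16].

**Proposition 5.3.** *Let $G_0\subset L_2(\Omega)$ satisfy (i) and (ii), and let $\varepsilon_1\ge\varepsilon_2\ge\dots>0$. There are entire functions $\phi_0,\phi_1$ of $(a,x)$, real for real arguments, such that*
$$G=G_0\cup\{\phi_i(a,\cdot):a\in[0,1],\ i=0,1\}$$
*satisfies (i), (ii) and $\delta(B_1(\|\cdot\|_G),\operatorname{span}_nG)\le\varepsilon_n$ for all $n$.*

**Proof.** Enumerate the monomials and multiply the $j$-th by $2^{-j}$. Let $Y$ be the closed symmetric convex hull of these functions and $G_0$. It is compact by (i).

Put $X_{-1}=X_0=\{0\}$ and $m_j=\dim X_j$. For $j\ge1$, choose a finite-dimensional space of polynomials $X_j\supsetneq X_{j-1}$ containing a finite $\gamma_j/2$-net $E_j$ for $Y$, where $\gamma_j=\varepsilon_{m_{j-1}+1}$.

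We construct polynomials $q_j$ in $a$ with values in $X_j$. The sum $s_j=q_{j-2}+q_{j-4}+\cdots$, which is zero for $j\le2$, has values in $X_{j-2}$. Assign to the elements $f\in E_j$ disjoint sets of $m_{j-2}+1$ points $a_l\in[0,1]$. On each set there is a nontrivial relation $\sum_lc_ls_j(a_l)=0$. By interpolation, choose an $X_j$-valued polynomial $\tilde q_j$ with $\sum_lc_l\tilde q_j(a_l)=f$ for every $f\in E_j$. For $q_j=\eta_j\tilde q_j$ with $\eta_j>0$, we get
$$\sum_l\frac{c_l}{\eta_j}(s_j+q_j)(a_l)=f. \tag{12}$$
Take $\eta_j$ so small that:

- $|q_j|\le2^{-j}$ on the complex polydisc of radius $j$ in $(a,x)$;
- $q_j(a)\in2^{-j}Y$ for $a\in[0,1]$;
- for every $i<j$, adding $q_j$ to $s_i+q_i$ changes each sum (12) of stage $i$ by at most $2^{-j}\gamma_i$ in norm.

Let $\phi_0$ and $\phi_1$ be the sums of the $q_j$ over even and odd $j$. They are entire and trace Lipschitz curves in $Y$. So $G$ satisfies (i) and (ii), and $B_1(\|\cdot\|_G)\subset Y$. By (12), $\delta(Y,\operatorname{span}_nG)\le\gamma_j$ whenever $n>m_{j-2}$. Given $n$, choose $j$ with $m_{j-2}<n\le m_{j-1}$. Then $\gamma_j\le\varepsilon_n$. □

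## 6 Discussion

The question of [12] on linear combinations has a negative answer in general. It has a positive answer for uniformly bounded holonomic bases of bounded slope, in $L_2$ with any bounded density. For such first layers, a fixed number of further piecewise linear layers does not raise the exponent beyond $\frac12+\frac1d$ when size is measured by units and connections.

The slope enters only through its logarithm. For Gaussian, error-function and trigonometric units, Theorem 5.1 therefore preserves the exponent when the first-layer parameters are at most $\exp(W^{o(1)})$, with all other weights free. For Fuchsian units no parameter is restricted.

Logistic units, which satisfy a nonlinear differential equation, are not covered, nor are transcendental activations after the first hidden layer. The constants depend on $d$, and we have not estimated this dependence.
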